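# Benson-Vectorial Proper Efficiency without Solidity: Closed Convex Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson-vectorial proper efficiency is defined through limits along lines, and its scalarization has relied on nonempty algebraic interiors. We show that closedness can take their place. Let $Y$ be a Banach space with Corson's property (C), for instance a separable or reflexive space, ordered by a closed convex cone $K\neq\{0\}$ which admits a strictly positive linear functional. Then the Benson-vectorial points of every closed convex set are exactly the minimizers of strictly positive, possibly discontinuous, linear functionals. Neither closedness nor property (C) can be omitted, even if $K$ has a compact base. These points agree with the topological Benson points for all compact convex sets if and only if $K-K$ has finite codimension. For closed convex constrained problems in such spaces, we prove that an operator multiplier exists if and only if a multiplier exists along each ray of perturbations.

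*Keywords:* Set-valued optimization, proper efficiency, vector closure, cone separation, Lagrange multipliers

*2020 Mathematics Subject Classification:* 90C29, 90C46, 46A22, 46B26

## 1. Introduction

A basic task in vector optimization is to decide which efficient points minimize a strictly positive linear functional. To study it in linear spaces, Adán and Novo [1, 2] replaced the closure in the definitions of Hurwicz [12] and Benson [4] by the vector closure, which only involves limits along lines. Hernández, Jiménez and Novo [10] developed this approach for set-valued maps. Their scalarization theorem and multiplier rule [10, Theorems 5.4 and 6.2] require the ordering cone $K$ and the set $F(X)+\operatorname{icr}(K)$ to be relatively solid, and the algebraic dual cone $K^+$ to be solid. The last condition forces $K$ to be finite dimensional (Remark 2.2).

Later, Novo and Zălinescu [18], Khazayel, Farajzadeh, Günther and Tammer [15], and Günther, Khazayel and Tammer [9] refined the theory of relatively solid cones. Mohammadi and Soleimani-damaneh [17, Theorem 3.7] showed that the vector closure of a relatively solid convex set is its closure in the finest locally convex topology. As far as we know, the available linear scalarization theorems for Benson-vectorial points all retain some solidity assumption.

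For the topological notions, on the other hand, solidity is not essential. Hurwicz [12] used separability, and Borwein [6] used a compact base. Jouini, Napp and Schachermayer [14] and Rokhlin [20] used Lindelöf type conditions to separate closed convex cones by strictly positive functionals. These results require a topological closure to meet $-K$ only at the origin. A Benson-vectorial point need not satisfy this condition, even for a compact convex set in $\ell_2$ ordered by a ray.

In this work we ask what Benson-vectorial efficiency means when nothing is solid. Our main result (Theorem 4.1 and Corollary 4.2) says that, for closed convex problems in Banach spaces with property (C), it is exactly linear scalarization. The closed ordering cone only has to admit a strictly positive functional, which is clearly necessary. The result is already of interest in $\ell_2$, where it covers every closed pointed convex cone. The functionals involved may be discontinuous, even on a compact base of $K$, so the usual extraction of a countable subfamily is not available.

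Section 2 fixes the notation. In Section 3 we prove the cone separation theorem on which the paper rests. In Section 4 we deduce the scalarization theorem and test its hypotheses. In Section 5 we determine when the vectorial and topological notions coincide. Section 6 gives a necessary and sufficient condition for the multiplier rule.

## 2. Notations and preliminaries

Throughout, $Y$ and $Z$ are real Banach spaces, $K\subset Y$ is a pointed convex cone with $K\ne\{0\}$, and $D\subset Z$ is a convex cone. Cones contain the origin. We write $B_Y$ for the closed unit ball, $Y'$ for the algebraic dual and $Y^*$ for the topological dual. For $A\subset Y$ we put $\operatorname{cone}(A)=\{ta: t\ge0,\ a\in A\}$ and

$$A^+=\{\varphi\in Y':\varphi\ge0\text{ on }A\},\qquad K^{+s}=\{\varphi\in Y':\varphi>0\text{ on }K\setminus\{0\}\}.$$

A set is solid if its algebraic interior $\operatorname{cor}(A)$ is nonempty, and relatively solid if its relative algebraic interior $\operatorname{icr}(A)$ is nonempty. The vector closure of $A$ is

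$$\operatorname{vcl}(A)=\{y\in Y:\ \exists v\in Y,\ \exists t_n\to0^+,\ y+t_nv\in A\ \ \forall n\}.$$

It is contained in $\operatorname{cl}(A)$, and every $\varphi\in A^+$ is nonnegative on it.

**Definition 2.1.** The Benson-vectorial, Hurwicz-vectorial and positive proper efficient points of $S\subset Y$ form the sets

$$\begin{aligned}
\operatorname{BeV}(S)&=\{y\in S:\operatorname{vcl}(\operatorname{cone}(S-y+K))\cap(-K)=\{0\}\},\\
\operatorname{HuV}(S)&=\{y\in S:\operatorname{vcl}(\operatorname{conv}(\operatorname{cone}((S-y)\cup K)))\cap(-K)=\{0\}\},\\
\operatorname{Pos}(S)&=\{y\in S:(S-y)^+\cap K^{+s}\ne\emptyset\}.
\end{aligned}$$

Writing $\operatorname{cl}$ for $\operatorname{vcl}$ gives the topological notions $\operatorname{Be}(S)$ and $\operatorname{Hu}(S)$.

The definitions give at once (compare [10, Theorem 5.2])

$$\operatorname{Pos}(S)\subset\operatorname{HuV}(S)\subset\operatorname{BeV}(S).\tag{1}$$

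If $S+K$ is convex, the two cones in Definition 2.1 are equal, so $\operatorname{HuV}(S)=\operatorname{BeV}(S)$ and $\operatorname{Hu}(S)=\operatorname{Be}(S)$.

Let $X$ be a nonempty set and let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values. For $z\in Z$ put $\Omega(z)=\{x\in X:G(x)\cap(z-D)\neq\emptyset\}$. We consider the problems

$$(P)\quad K\text{-Min}\{F(x):x\in X\},\qquad\qquad (CP)\quad K\text{-Min}\{F(x):x\in\Omega(0)\}.$$

A pair $(x_0,y_0)$ is a Benson-vectorial proper minimizer of $(P)$ if $y_0\in F(x_0)\cap\operatorname{BeV}(F(X))$. For $(CP)$, the set $X$ is replaced by $\Omega(0)$.

We call $F$ $K$-subconvexlike if for all $x,x'\in X$ and $\alpha\in(0,1)$ there is $k\in K$ such that

$$\varepsilon k+\alpha F(x)+(1-\alpha)F(x')\subset F(X)+K\qquad\forall\varepsilon>0.$$

This is the form in [10, Proposition 3.2(c)], which needs no solidity. We write $\operatorname{epi}F=\{(x,y):x\in X,\ y\in F(x)+K\}$, and define $\operatorname{epi}G$ likewise with $D$.

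**Remark 2.2.** If $K^+$ is solid, then $K$ is finite dimensional. Indeed, let $\theta\in K^+$ and let $(k_n)\subset K$ be linearly independent. Choose $\psi\in Y'$ with $\psi(k_n)=-n(1+\theta(k_n))$. Then $\theta+t\psi\notin K^+$ for every $t>0$.

A Banach space has **property (C)** of Corson [7] if every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection. Weakly Lindelöf spaces have this property. They include the separable, the reflexive and the weakly compactly generated spaces [21]. By the three-space theorem of Pol [19], a finite product of spaces with property (C) has property (C).

We also use the following classical form of the open mapping theorem (see Jameson [13]).

**Lemma 2.3.** *Let $L:U\to Y$ be a bounded operator between Banach spaces and let $Q\subset U$ be closed, bounded and convex. If $\operatorname{cl}(L(Q))$ is absorbing, then $L(Q)$ is a neighbourhood of $0$.*

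## 3. Convex ranges and cone separation

Sums and projections of closed convex sets need not be closed, so we work in a larger class. It is a Banach space variant of the lower CS-closed sets of Amara and Ciligot-Travain [3].

**Definition 3.1.** A set $A\subset Y$ is a *convex range* if $A=L(Q)$, where $Q$ is a nonempty closed convex subset of a Banach space $U$ and $L:U\to Y$ is a bounded operator. It is a *Corson range* if $U$ can be chosen with property (C). The pair $(K,A)$ is *regular* if one of the following conditions holds:

(R1) $K$ and $A$ are Corson ranges and $K^{+s}\cap Y^*\ne\emptyset$;

(R2) $K$ is closed and finite dimensional, and $A$ is a convex range.

Both classes of ranges are stable under finite sums and translations. Suppose that $0\in A=L(Q)$. Translating $Q$ by an element of $\ker L$, we may assume that $0\in Q$. Then

$$P=\{(tq,t):q\in Q\cap B_U,\ t\ge0\}$$

is a closed convex cone in $U\times\mathbb R$, and its image under $(u,t)\mapsto Lu$ is $\operatorname{cone}(A)$. Hence, in either class, a cone can be represented as the image of a closed convex cone. Moreover,

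$$(K,A)\text{ regular},\ a\in A\quad\Longrightarrow\quad(K,\operatorname{cone}(A-a))\text{ regular}.\tag{2}$$

Parts (i) and (iii) of the next lemma use the series argument familiar from the automatic continuity of positive functionals.

**Lemma 3.2.** *Let $P$ be a closed convex cone in a Banach space $U$ and let $L:U\to Y$ be a bounded operator. Put $C=L(P)$ and $N=L(P\cap B_U)$.*

(i) *Every $\varphi\in C^+$ is bounded on $N$.*

(ii) *For each sequence $(\varphi_n)\subset C^+$ there is $\varphi\in C^+$ such that $C\cap\ker\varphi\subset\bigcap_n\ker\varphi_n$.*

(iii) *Let $A+C\subset A$. If $(y+\varepsilon N)\cap A\neq\emptyset$ for all $\varepsilon>0$, then $y\in\operatorname{vcl}(A)$.*

(iv) *Let $W\subset C-C$ be nonempty and convex. If $(-W+\varepsilon N)\cap C=\emptyset$ for some $\varepsilon>0$, then some $\varphi\in C^+$ is strictly positive at every point of $W$.*

**Proof.** For any sequence $(p_i)\subset P\cap B_U$, the vector $p=\sum_{i\ge1}2^{-i}p_i$ satisfies

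$$Lp-2^{-i}Lp_i\in C\qquad\forall i.\tag{3}$$

(i) If $\varphi(Lp_i)\ge4^i$ for all $i$, then (3) gives $\varphi(Lp)\ge2^i$ for all $i$, which is impossible.

(ii) By (i), the series $\sum_n2^{-n}(1+\sup_N\varphi_n)^{-1}\varphi_n$ converges pointwise on $\operatorname{span}(N)=C-C$. Take any linear extension of its sum.

(iii) Choose $p_i\in P\cap B_U$ with $y+4^{-i}Lp_i\in A$. By (3), $y+2^{-i}Lp\in A+C\subset A$ for all $i$.

(iv) The convex set $V=W+C+\varepsilon(N-N)$ does not contain $0$. Indeed, $w+c+\varepsilon(a'-a)=0$ would give $-w+\varepsilon a=c+\varepsilon a'\in C$. Since $N-N$ is absorbing in $E=C-C$, the set $V$ has nonempty algebraic interior in $E$. The basic separation theorem [11] yields a nonzero linear functional $\varphi$ on $E$ which is nonnegative on $V$. As $C$ is a cone, $\varphi\ge0$ on $C$. As $N-N$ is symmetric and absorbing, $\varphi(w)\ge\varepsilon\sup_{N-N}\varphi>0$ for all $w\in W$. Extend $\varphi$ linearly to $Y$. □

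**Proposition 3.3.** *If the cone $C$ is a convex range, then*

$$\operatorname{vcl}(C)=\{y\in Y:\varphi(y)\ge0\ \ \forall\varphi\in C^+\}.$$

**Proof.** The inclusion $\subset$ is clear. Let $y\notin\operatorname{vcl}(C)$. If $y\notin C-C$, some linear functional vanishes on $C$ and is negative at $y$. Otherwise, Lemma 3.2(iii) gives $\varepsilon>0$ with $(y+\varepsilon N)\cap C=\emptyset$, and we apply Lemma 3.2(iv) to $W=\{-y\}$. □

If $\operatorname{vcl}(C)\cap(-K)=\{0\}$, the proposition provides a functional for each $k\in K\setminus\{0\}$. The main point is that a single functional works for all of them.

**Theorem 3.4 (Separation Theorem).** *Let $C\supset K$ be a convex cone such that $(K,C)$ is regular. Then*

$$\operatorname{vcl}(C)\cap(-K)=\{0\}\quad\Longleftrightarrow\quad C^+\cap K^{+s}\ne\emptyset.$$

**Proof.** The implication $\Leftarrow$ is clear. Assume that $\operatorname{vcl}(C)\cap(-K)=\{0\}$.

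Under (R2), the unit vectors of $K$ form a compact set, on which every linear functional is continuous. By Proposition 3.3, finitely many sets $\{\varphi_i>0\}$ with $\varphi_i\in C^+$ cover it. Then $\sum_i\varphi_i\in C^+\cap K^{+s}$.

Now assume (R1), and suppose that $C^+\cap K^{+s}=\emptyset$. Write $K=L_0(P_0)$ and $C=L(P)$, where $P_0\subset U_0$ and $P\subset U$ are closed convex cones in spaces with property (C). Put $N=L(P\cap B_U)$ and fix $\theta\in K^{+s}\cap Y^*$.

The spaces $U_n=U_0\times(U\times U)^n$, with the maximum norm, have property (C). If $\gamma\in U_n$ has first coordinate $p$, we write $\pi\gamma=L_0p$. Call $\Gamma\subset U_n$ *large* if it is convex, $\pi(\Gamma)\subset K$, and

$$\Gamma^\varphi:=\{\gamma\in\Gamma:\varphi(\pi\gamma)=0\}\neq\emptyset\qquad\forall\varphi\in C^+.$$

Every $\varphi\in C^+$ vanishes at a nonzero point of $K$. Hence $\Gamma_0=\{p\in P_0:\theta(L_0p)=1\}$ is large.

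*Step 1. Every large set has large subsets of arbitrarily small diameter.*

Let $\Gamma\subset U_n$ be large. By Lemma 3.2(ii), any countably many of the convex sets $\Gamma^\varphi$ have a common point. Property (C) gives a point $u$ lying in $\operatorname{cl}(\Gamma^\varphi)$ for all $\varphi\in C^+$. Then $\Gamma\cap(u+\delta B_{U_n})$ is large for every $\delta>0$.

*Step 2. If $\Gamma\subset U_n$ is large and $\varepsilon>0$, then*

$$\Gamma[\varepsilon]=\{(\gamma,a,c)\in\Gamma\times(P\cap B_U)\times P:\ -\pi\gamma+\varepsilon La=Lc\}$$

*is a large subset of $U_{n+1}$.*

This set is convex and $\pi$ maps it into $K$. Fix $\varphi\in C^+$ and let $W=\pi(\Gamma^\varphi)$, a nonempty convex subset of $C$. For every $\chi\in C^+$ we have

$$\emptyset\ne\Gamma^{\varphi+\chi}=\Gamma^\varphi\cap\Gamma^\chi,$$

so $\chi$ vanishes somewhere on $W$. By Lemma 3.2(iv), $-W+\varepsilon N$ meets $C$. This says that $\Gamma[\varepsilon]^\varphi\ne\emptyset$.

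*Step 3. Passage to the limit.*

By Steps 1 and 2, we can choose inductively large sets $\Gamma_n\subset\Gamma_{n-1}[1/n]$ of diameter at most $1/n$. Pick

$$\gamma^n=(p^n,a^n_1,c^n_1,\dots,a^n_n,c^n_n)\in\Gamma_n.$$

For $m\ge n$, the projection of $\gamma^m$ onto $U_n$ lies in $\Gamma_n$. Therefore each coordinate forms a Cauchy sequence:

$$p^n\to p\in P_0,\qquad a^n_i\to a_i\in P\cap B_U,\qquad c^n_i\to c_i\in P.$$

Let $k=L_0p\in K$. The continuity of $\theta$, $L_0$ and $L$ gives

$$\theta(k)=1,\qquad -k+\tfrac1iLa_i=Lc_i\in C\quad\forall i.$$

Since $N$ is convex and contains $0$, the set $-k+\varepsilon N$ meets $C$ for every $\varepsilon>0$. By Lemma 3.2(iii), $-k\in\operatorname{vcl}(C)$. As $k\ne0$, this is a contradiction. □

In the topological argument of [20], the Lindelöf property is applied to the open sets $\{\varphi>0\}$. Here these sets need not be open, and $\varphi(\pi u)$ need not vanish at the point $u$ of Step 1. This is why the auxiliary vectors $a_i$ and $c_i$ are made to converge together with $p$.

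## 4. Scalarization

**Theorem 4.1.** *Assume that $(K,F(X)+K)$ is regular, and let $x_0\in X$ and $y_0\in F(x_0)$. Then $(x_0,y_0)$ is a Benson-vectorial proper minimizer of $(P)$ if and only if there is $\varphi\in K^{+s}$ such that*

$$\varphi(y_0)\le\varphi(y)\qquad\forall y\in F(X).$$

**Proof.** Sufficiency follows from (1). For necessity, the cone $C=\operatorname{cone}(F(X)+K-y_0)$ contains $K$ and $F(X)-y_0$. The pair $(K,C)$ is regular by (2), so Theorem 3.4 applies. □

**Corollary 4.2.** *Let $Y$ have property (C), and let $K$ be closed with $K^{+s}\ne\emptyset$. Then*

$$\operatorname{BeV}(F(X))=\operatorname{HuV}(F(X))=\operatorname{Pos}(F(X))$$

*in each of the following cases:*

(a) *$F(X)$ is closed and convex;*

(b) *$F$ is $K$-subconvexlike and $F(X)+K$ is closed;*

(c) *$X$ is a subset of a Banach space $U$ with property (C), and $\operatorname{epi}F$ is closed and convex in $U\times Y$.*

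**Proof.** Let $\varphi\in K^{+s}$. By Lemma 3.2(i), there is $m>0$ with $\varphi(k)\le m\|k\|$ on $K$. Thus the convex set $\{k\in K:\varphi(k)=1\}$ is at positive distance from $0$. Separating it from $0$ gives an element of $K^{+s}\cap Y^*$.

The cone $K$ is a Corson range, and so is $F(X)+K$. Indeed, in case (a) it is a sum of two closed convex sets. In case (b) it is closed, and letting $\varepsilon\to0$ shows that it is convex. In case (c) it is a projection of $\operatorname{epi}F$. Hence (R1) holds. □

**Remark 4.3.** In a separable Banach space every closed pointed convex cone has $K^{+s}\neq\emptyset$ [16], so Corollary 4.2 covers all such cones. For closed finite dimensional cones, (R2) makes property (C) unnecessary. In comparison with [10, Corollary 5.5], all three solidity assumptions have been exchanged for a closedness assumption on the data. The earlier result needs no topology, so neither contains the other.

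The next two examples show that the hypotheses on $F(X)$ and $Y$ cannot be omitted. Both end with a counting argument of the kind that shows the failure of the Kreps–Yan theorem in $\ell_1(\mathbb R_+)$ [14, Example 2.1].

Let $\mathcal M$ be the space of finite signed Borel measures on $[0,1]$, and define

$$j:\mathcal M\to\ell_2,\qquad j\mu=\Big(2^{-n}\int s^n\,d\mu\Big)_{n\ge0}.$$

This operator is injective and is weak\*-to-norm continuous on bounded sets. Hence $j(\mathcal M_+)$ is a closed cone with a compact base, and its first coordinate is strictly positive. Let $\mu_c$ be the nonatomic part of $\mu$. The linear functionals $\mu\mapsto\mu_c([0,1])$ and $\mu\mapsto\mu(\{s\})$, $s\in[0,1]$, have no common zero in $\mathcal M_+\setminus\{0\}$.

**Example 4.4.** Let $Y=\ell_2\times\mathbb R$, $K=j(\mathcal M_+)\times\{0\}$ and

$$S=\{(j\mu,t):\ t\ge0,\ \ t+\mu_c([0,1])\ge0,\ \ t+\mu(\{s\})\ge0\ \ \forall s\}.$$

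The convex cone $S$ is an intersection of algebraic half-spaces, so $\operatorname{vcl}(S)=S$. Also $(0,1)\in\operatorname{icr}(S)$, $K\subset S$ and $S\cap(-K)=\{0\}$. Thus $0\in\operatorname{BeV}(S)$.

If $\varphi\in S^+$, then $\sum_{s\in I}\varphi(j\delta_s,0)\le\varphi(0,1)$ for every finite $I\subset[0,1]$. So $\varphi(j\delta_s,0)>0$ for at most countably many $s$, and $0\notin\operatorname{Pos}(S)$.

Hence closedness cannot be replaced by vectorial closedness and relative solidity. The example also shows that the conclusion of Proposition 3.3 alone does not imply that of Theorem 3.4.

**Example 4.5.** Let $\mathcal I$ be the family of nonempty finite subsets of $[0,1]$. Let $Y=\ell_2\times\ell_1(\mathcal I)$, $K=j(\mathcal M_+)\times\{0\}$ and

$$S=\Big\{(-j\mu_b,a):\ a,b\in\ell_1(\mathcal I),\ 0\le b\le a,\ \sum_I|I|^2b_I\le1\Big\},\qquad\mu_b=\sum_Ib_I\sum_{s\in I}\delta_s.$$

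The set $S$ is convex. To see that it is closed, let $(-j\mu_{b^n},a^n)\in S$ converge to $(y,a)$. The order interval $[0,a]$ is compact and $\|b^n-b^n\wedge a\|\le\|a^n-a\|$. Along a subsequence, therefore, $b^n\to b\in[0,a]$ with $\sum_I|I|^2b_I\le1$. The Cauchy–Schwarz inequality gives

$$\|\mu_{b^n}-\mu_b\|\le\sum_I|I|\,|b^n_I-b_I|\le(2\|b^n-b\|)^{1/2},$$

so $y=-j\mu_b$.

Consider linear extensions to $Y$ of the functionals

$$(j\mu,a)\mapsto\mu_c([0,1]),\qquad(j\mu,a)\mapsto\mu(\{s\})+\sum_Ia_I\quad(s\in[0,1]).$$

They are nonnegative on $S\cup K$, and at each point of $K\setminus\{0\}$ one of them is positive. Thus $0\in\operatorname{BeV}(S)$.

Let $\varphi\in S^+\cap K^+$. Since $S$ contains the closed cone $\{0\}\times\ell_1(\mathcal I)_+$, Lemma 3.2(i) gives $m$ with $\varphi(0,e_I)\le m$ for all unit basis vectors $e_I$. Taking $a=b=|I|^{-2}e_I$, we get $\sum_{s\in I}\varphi(j\delta_s,0)\le m$. As before, $0\notin\operatorname{Pos}(S)$.

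So property (C) cannot be omitted even for a cone with a compact base. This is in contrast with the topological theory, where a compact base suffices in every Banach space [6].

## 5. Vectorial and topological proper efficiency

The inclusions $\operatorname{Hu}(S)\subset\operatorname{HuV}(S)$ and $\operatorname{Be}(S)\subset\operatorname{BeV}(S)$ are noted in [10, Section 2]. We now decide when they are equalities. In this section **$K$ is closed and $K^{+s}\ne\emptyset$**, and we put $R=K-K$.

**Lemma 5.1.** *Let the cone $C_0$ be a convex range such that $E=C_0-C_0$ has finite codimension. Then $E$ is closed, and $\operatorname{vcl}(A)=\operatorname{cl}(A)$ for every $A\subset E$ with $A+C_0\subset A$.*

**Proof.** Let $N$ be associated with $C_0$ as in Lemma 3.2, and let $H$ be an algebraic complement of $E$. By Lemma 2.3, $N-N+B_H$ is a neighbourhood of $0$. Hence the projection onto $H$ along $E$ is bounded, $E$ is closed, and $N-N$ is a neighbourhood of $0$ in $E$.

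Given $y\in\operatorname{cl}(A)$ and $\varepsilon>0$, there are therefore $a,a'\in N$ with $y+\varepsilon(a-a')\in A$. Then $y+\varepsilon a\in A$, and Lemma 3.2(iii) applies. □

**Theorem 5.2.** *The following statements are equivalent:*

(a) *$K-K$ has finite codimension in $Y$.*

(b) *$\operatorname{HuV}(S)=\operatorname{Hu}(S)$ for every $S\subset Y$.*

(c) *$\operatorname{BeV}(S)=\operatorname{Be}(S)$ for every compact convex $S\subset Y$.*

**Proof.** (a) ⇒ (b). Let $y\in S$ and $C=\operatorname{conv}(\operatorname{cone}((S-y)\cup K))$. Choose $c_1,\dots,c_m\in C$ so that $C_0=K+\sum_i\mathbb R_+c_i$ spans $C-C$. Lemma 5.1 gives $\operatorname{vcl}(C)=\operatorname{cl}(C)$.

(b) ⇒ (c). For convex sets the Benson and Hurwicz notions agree.

(c) ⇒ (a). Suppose that $R$ has infinite codimension, and let $V=(K\cap B_Y)-(K\cap B_Y)$. We first construct $v_n\in B_Y$ and $f_n\in Y^*$ such that

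$$f_n(v_m)=\delta_{nm},\qquad|f_n|\le4^{-n}\ \text{ on }V.\tag{4}$$

Selections of this kind are known for operator ranges (compare [8]).

Given the first $n-1$ pairs, put $H=\operatorname{span}\{v_i:i<n\}$ and $Y_0=\bigcap_{i<n}\ker f_i$, so that $Y=Y_0\oplus H$. If $B_{Y_0}\subset\operatorname{cl}(4^nV+H)$, then Lemma 2.3 in $Y/H$ gives $R+H=Y$, which is false. So we can choose $v_n\in B_{Y_0}$ outside this closed symmetric convex set. Separation gives $f_n\in Y^*$ with $f_n(v_n)=1$ and $|f_n|\le1$ on $4^nV+H$. This proves (4).

Split $\mathbb N$ into infinite sets $A_1,A_2,\dots$ and put $u_i=\sum_{n\in A_i}2^{-n}v_n$. Then $u_i\to0$. For $a\in\ell_1$ and $n\in A_i$ we have $f_n(\sum_la_lu_l)=2^{-n}a_i$. On the other hand, $f_n(y)=O(4^{-n})$ for each $y\in R$. Hence $\sum_ia_iu_i\in R$ only if $a=0$.

Take $\theta\in K^{+s}$ and $k\in K$ with $\theta(k)=1$. By the previous paragraph, there is $\varphi\in Y'$ with

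$$\varphi=\theta\ \text{ on }R,\qquad\varphi\Big(\sum_ia_iu_i\Big)=\sum_ia_i\quad\forall a\in\ell_1.$$

Then $\varphi\in K^{+s}$, and $\varphi$ vanishes on the compact convex set

$$S=\Big\{\sum_ia_i(u_i-k):\ 0\le a_i\le2^{-i}\Big\}.$$

So $0\in\operatorname{Pos}(S)\subset\operatorname{BeV}(S)$. But $u_i-k\in\operatorname{cone}(S)$ and $u_i-k\to-k$, so $0\notin\operatorname{Be}(S)$. □

A minimizer of a continuous strictly positive functional is a Benson point. Thus discontinuous functionals are unavoidable in Theorem 4.1 whenever $K-K$ has infinite codimension. For nonconvex sets the threshold is different.

**Theorem 5.3.** *Let $\dim Y\ge3$. Then $\operatorname{BeV}(S)=\operatorname{Be}(S)$ for every $S\subset Y$ if and only if $K-K=Y$.*

**Proof.** If $R=Y$, apply Lemma 5.1 with $C_0=K$ and $A=\operatorname{cone}(S-y+K)$, where $y\in S$.

Let $R\ne Y$. By Theorem 5.2 and Lemma 5.1, we may assume that $R$ is closed. Take a nonzero $h\in Y^*$ vanishing on $R$. We claim that some $g\in Y^*\cap K^+$, linearly independent of $h$, vanishes at a point $k\in K\setminus\{0\}$. If $K$ is a ray, this follows from $\dim Y\ge3$. Otherwise $K$ has a nonzero boundary point in $R$. Since support points are dense in the boundary [5], there is a nonzero support point $k$, and we extend a supporting functional from $R$ to $Y$.

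Choose $v,w\in Y$ with $g(v)=h(w)=1$ and $g(w)=h(v)=0$, and let

$$S=\{s(-k+sv+s^2w):0\le s\le1\}.$$

Clearly $0\notin\operatorname{Be}(S)$. Suppose that $k'\in K$ and

$$-k'+t_nu=\lambda_n(-k+s_nv+s_n^2w)+k_n,$$

where $u\in Y$, $t_n\to0^+$, $\lambda_n\ge0$, $0<s_n\le1$ and $k_n\in K$. Applying $h$ and $g$ gives $t_nh(u)=\lambda_ns_n^2$ and $t_ng(u)\ge\lambda_ns_n$.

If $h(u)=0$, then $\lambda_n=0$. Otherwise $h(u)>0$ and $\lambda_n\le t_ng(u)^2/h(u)\to0$. In both cases $k_n\to-k'$, so $k'=0$ because $K$ is closed and pointed. Hence $0\in\operatorname{BeV}(S)$. □

## 6. Lagrange multiplier rules

We return to the general assumptions of Section 2. Put

$$M=\bigcup_{x\in X}(F(x)+K)\times(G(x)+D)=\{(y,z):y\in F(\Omega(z))+K\}.$$

Our hypothesis will be that $(K\times\{0\},M)$ is regular in $Y\times Z$. This holds, for instance, if $X$ lies in a Banach space $U$, the spaces $U,Y,Z$ have property (C), $K$ is closed with $K^{+s}\ne\emptyset$, and the epigraphs of $F$ and $G$ are closed and convex. Indeed, $M$ is then a projection of a closed convex subset of $U\times Y\times Z$.

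For $z\in Z$ and $w\in Y$ define

$$S_{z,w}=\bigcup_{t\ge0}\big(F(\Omega(tz))+tw\big).$$

This is the set of outcomes when the constraint may be perturbed along the single ray $\mathbb R_+z$ at the vector price $w$.

**Theorem 6.1.** *Assume that $(K\times\{0\},M)$ is regular. For $x_0\in\Omega(0)$ and $y_0\in F(x_0)$, the following statements are equivalent:*

(a) *There is a linear operator $T:Z\to Y$ such that $T(D)\subset K$, $0\in T(G(x_0))$ and $y_0\in\operatorname{BeV}((F+T\circ G)(X))$.*

(b) *For every $z\in Z$ there is $w\in Y$ such that $y_0\in\operatorname{BeV}(S_{z,w})$.*

(c) *The cone $C=\operatorname{cone}(M-(y_0,0))$ satisfies $\operatorname{vcl}(C)\cap((-K)\times\{0\})=\{(0,0)\}$.*

(d) *There are $\varphi\in K^{+s}$ and $\psi\in D^+$ such that $\varphi(y)+\psi(z)\ge\varphi(y_0)$ for all $x\in X$, $y\in F(x)$ and $z\in G(x)$.*

*In this case $T$ can be chosen of rank at most one and with $y_0\in\operatorname{HuV}((F+T\circ G)(X))$. If $D$ is closed and $D-D=Z$, this $T$ is continuous.*

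**Proof.** (a) ⇒ (b). Take $w=Tz$. If $y\in F(x)$ and $tz-d\in G(x)$ with $d\in D$, then

$$y+tw=y+T(tz-d)+Td\in(F+T\circ G)(x)+K.$$

Thus $y_0\in S_{z,w}\subset(F+T\circ G)(X)+K$, and (b) follows.

(b) ⇒ (c). Let $k\in K$ and $(-k,0)\in\operatorname{vcl}(C)$. Then, for some $(v,z)$ and $t_n\to0^+$,

$$(-k,0)+t_n(v,z)=\lambda_n(y_n-y_0,z_n),\qquad(y_n,z_n)\in M.$$

We may take $\lambda_n>0$, because $(y_0,0)\in M$. Put $s_n=t_n/\lambda_n$. Then $z_n=s_nz$, so $y_n\in F(\Omega(s_nz))+K$. For the vector $w$ which (b) assigns to $z$, we get

$$-k+t_n(v+w)=\lambda_n(y_n+s_nw-y_0)\in\operatorname{cone}(S_{z,w}-y_0+K).$$

Hence $k=0$.

(c) ⇒ (d). The cone $C$ contains $K\times D$. By (2) and Theorem 3.4, there is $(\varphi,\psi)\in C^+$ with $\varphi\in K^{+s}$. This pair satisfies (d).

(d) ⇒ (a). Choose $k\in K$ with $\varphi(k)=1$ and, as in [10], put $Tz=\psi(z)k$. Then $T(D)\subset K$. For $z_0\in G(x_0)\cap(-D)$, statement (d) gives $\psi(z_0)\ge0$, and hence $Tz_0=0$. Since $\varphi(y+Tz)=\varphi(y)+\psi(z)$, we have $y_0\in\operatorname{Pos}((F+T\circ G)(X))$. Now apply (1).

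Finally, let $D$ be closed with $D-D=Z$. By Lemma 3.2(i), $\psi$ is bounded on $(D\cap B_Z)-(D\cap B_Z)$. This set is a neighbourhood of $0$ by Lemma 2.3, so $\psi$ and $T$ are continuous. □

Condition (b) asks for no relation, linear or quantitative, between the prices attached to different rays. For $Y=\mathbb R$ and $K=\mathbb R_+$, it says that $y_0$ is the optimal value and that this value decreases at most linearly along each ray of perturbations.

**Corollary 6.2.** *Assume that $(K\times\{0\},M)$ is regular and that $\operatorname{cone}(G(X)+D)$ is a linear subspace. Then every Benson-vectorial proper minimizer $(x_0,y_0)$ of $(CP)$ satisfies (a)–(d).*

**Proof.** We verify (c). Let $(-k,0)+t_n(v,z)\in C$ with $k\in K$ and $t_n\to0^+$. The projection of $C$ onto $Z$ is the subspace $\operatorname{cone}(G(X)+D)$. It contains $z$, so $(v',-z)\in C$ for some $v'\in Y$. Since $C$ is a convex cone,

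$$(-k+t_n(v+v'),0)\in C\cap(Y\times\{0\})=\operatorname{cone}(F(\Omega(0))+K-y_0)\times\{0\}.$$

Therefore $k=0$. □

The generalized Slater condition $G(X)\cap(-\operatorname{icr}(D))\ne\emptyset$ and the equality $\operatorname{aff}(D)=\operatorname{aff}(G(X)+\operatorname{icr}(D))$, both assumed in [10, Theorem 6.2], imply that $\operatorname{cone}(G(X)+D)=D-D$. Thus, when $(K\times\{0\},M)$ is regular, that multiplier rule remains valid with no solidity assumption on $K$, on $K^+$ or on the image sets.
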